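\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\begin{abstract}
This paper studies when a network of countably many discrete-time control subsystems can be approximated, uniformly over time and over the subsystems, by a network of deterministic finite-state subsystems on the same graph. The given subsystems are deterministic and continuous, with compact state and input sets and finitely many neighbors. We call an infinite strongly connected graph bottleneck-free if, for every partition of its vertices into two infinite sets, infinitely many edges cross in each direction. On such a graph, we prove that symbolic models of every precision exist if and only if the network is incrementally stable in a weak, non-asymptotic sense. On every other infinite strongly connected graph, this equivalence fails. The same construction extends the small-gain theorem of Liu, Noroozi, and Zamani to the critical case: on bottleneck-free components with finite input sets, the gain operator only needs bounded powers, rather than a spectral radius below one. The new local models store and exchange more than a rounded state, and their sizes are not uniformly bounded. We show that exponential growth of these sizes can be unavoidable. The result is applied to a road traffic network without exits.
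\end{abstract}

\title[Symbolic Models Beyond the Strict Small-Gain Condition]{Symbolic Models for Infinite Networks Without Bottlenecks: Beyond the Strict Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Traffic systems, vehicle platoons, and power grids may contain so many agents that it is convenient to model them as \emph{infinite} networks. Symbolic control replaces the dynamics of each agent by a finite-state system, so that logical specifications can be treated algorithmically \cite{Tabuada}. The basic question is whether these finite-state systems can be chosen so that their interconnection reproduces the outputs of the network with a prescribed precision.

Liu, Noroozi, and Zamani \cite[Theorem 13]{LNZ} gave a positive answer for networks of incrementally input-to-state stable ($\delta$-ISS) subsystems with linear gains. They assume that the graph has finitely many strongly connected components (SCCs), each of them infinite, and that the gain operator of every SCC has spectral radius less than one. The strict inequality has a clear role. A grid model makes a rounding error at every step, and contraction is what removes these errors. This argument does not apply to lossless transport, averaging, or undamped oscillations.

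In this paper, we show that an infinite network can compensate for the lack of contraction. Our abstract network recomputes its past continually, and with increasing accuracy, at vertices that are increasingly far away. Every vertex performs only finitely many of these computations at each step, and the corrections arrive in real time. This requires that traffic can be routed around every finite set of vertices, which is the case if the graph is \emph{bottleneck-free} (cf. Definition~\ref{def:bf}). For deterministic continuous subsystems with compact state and input sets and finitely many neighbors, we obtain three results.
\begin{enumerate}[leftmargin=*,label=\arabic*)]
\item On a bottleneck-free graph, compositional symbolic models of every precision exist \emph{if and only if} the network is incrementally stable in the sense of Definition~\ref{def:stab} (cf. Theorem~\ref{thm:main}). No decay, Lyapunov function, gain, or uniformity over the subsystems is assumed. Every infinite strongly connected graph with a bottleneck carries a counterexample (cf. Theorem~\ref{thm:bottle}).
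\item In the theorem of \cite{LNZ}, the spectral radius condition can be replaced by boundedness of the powers of the gain operator on every SCC that is bottleneck-free and has finite input sets (cf. Theorem~\ref{thm:sg} and Corollary~\ref{cor:scc}). Constant gains larger than one cannot be allowed, and the assumption on the graph cannot be dropped (cf. Remark~\ref{rem:gain} and Proposition~\ref{prop:line}).
\item The price is that the local models are no longer grids of bounded size. For a network on the half-line with unit gains, every model of precision below $1/2$ needs at least $i/2$ bits at each even vertex $i$, and our construction uses polynomially many (cf. Proposition~\ref{prop:size}).
\end{enumerate}

\textbf{Related Works.} The closest result is that of \cite{LNZ}, which builds on \cite{SNZ} and on the small-gain constructions for finite networks in \cite{PPD,SZ}. We take from it the network model, the local Lyapunov inequalities, and the gains. Approximately bisimilar abstractions of finite networks of $\delta$-ISS subsystems are studied in \cite{BSJS}. Continuous abstractions of infinite switched networks are constructed in \cite{SSNZ}, again under a spectral radius less than one. Small-gain theory for infinite networks also covers nonlinear gains \cite{MKG,Kawan} and unstable subsystems \cite{NMW}. These works aim at input-to-state stability of the network, which our networks need not have. Stability can be avoided altogether with nondeterministic over-approximations \cite{ZPMT,MGW}, but these give a relation in one direction only.

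Some of our tools have earlier sources. Recent inputs serve as abstract states in \cite{Girard}. Real-time computation by an infinite array of finite machines goes back to \cite{Atrubin,Cole}. Our impossibility proofs use crossing sequences \cite{Hennie} and fooling sets \cite{KN}. The condition on the graph is a form of one-endedness; see \cite{BM} for ends of directed graphs. To our knowledge, the construction of Section~\ref{sec:con} and the three results above are new.

\section{Preliminaries}
\emph{Notation:} The sets of integers, non-negative integers, and positive integers are $\Z$, $\N_0$, and $\N$. Each finite-dimensional signal space carries a fixed norm $|\cdot|$. The norm of a finite tuple of signals is the largest norm of an entry, and $\Vert y\Vert=\sup_i|y_i|$ for a sequence $y$. A maximum or supremum over the empty set is zero. The class $\Kinf$ consists of the increasing homeomorphisms of $\R_{\ge0}$. A \emph{quantizer of mesh} $\eta$ on a set $S$ is a map $Q:S\to S$ with finite range such that $Q\circ Q=Q$ and $|Q(x)-x|\le\eta$ for all $x\in S$. A compact set has quantizers of every positive mesh.

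\subsection{Infinite networks}
For $i\in\N$, let $\Sigma_i=(X_i,U_i,W_i,f_i,Y_i,h_i)$ be a subsystem with a finite set $\n_i\subset\N\setminus\{i\}$ of in-neighbors and a finite set $\m_i=\{j: i\in\n_j\}$ of out-neighbors. Its output map $h_i=(h_{ij})_{j\in\{i\}\cup\m_i}$ has the external part $h_{ii}$ and the internal parts $h_{ij}$, $j\ne i$. The network $\Sigma$ evolves on $X=\prod_iX_i$ according to
\begin{align*}
x_i(k+1)=f_i\big(x_i(k),\nu_i(k),w_i(x(k))\big),\qquad w_i(x)=(h_{ji}(x_j))_{j\in\n_i}\in W_i,
\end{align*}
where $\nu_i(k)\in U_i$. Its output is $h(x)=(h_{ii}(x_i))_{i\in\N}$. We always assume that $X_i$ and $U_i$ are nonempty and compact, and that $f_i:X_i\times U_i\times W_i\to X_i$ and $h_i:X_i\to Y_i$ are continuous.

The graph $G$ of the network has an edge $j\to i$ whenever $j\in\n_i$. Paths are directed, and $d(l,v)$ is the length of a shortest path from $l$ to $v$. We write $G-K$ for the graph induced on the complement of $K$. All graphs in this paper have finite in- and out-degrees.

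\begin{definition}\label{def:bf}
A \emph{bottleneck} of a graph is a partition of its vertices into infinite sets $A$ and $B$ such that only finitely many edges lead from $A$ to $B$. A graph is \emph{bottleneck-free} if it is infinite, is strongly connected, and has no bottleneck.
\end{definition}

With edges in both directions between nearest neighbors, the half-line $\N$ and the lattices $\Z^n$, $n\ge2$, are bottleneck-free, whereas the line $\Z$ is not.

\subsection{Symbolic models and incremental stability}
\begin{definition}\label{def:model}
A \emph{compositional symbolic model} $\hat\Sigma$ of $\Sigma$ consists, for each $i$, of a finite set $\hat X_i$, an initialization map $\iota_i:X_i\to\hat X_i$, a quantizer $J_i$ on $U_i$, a transition map $\hat f_i$, and an output map $\hat h_i$. Its run for $x(0)\in X$ and an input signal $\nu$ is
\begin{align*}
\hat x_i(0)=\iota_i(x_i(0)),\qquad \hat x_i(k+1)=\hat f_i\big(\hat x_i(k),J_i(\nu_i(k)),(\hat x_j(k))_{j\in\n_i}\big).
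\end{align*}
The model has \emph{precision} $\varepsilon$ if $|h_{ii}(x_i(k))-\hat h_i(\hat x_i(k))|\le\varepsilon$ for all $x(0)$, $\nu$, $i$, and $k$.
\end{definition}

Thus each abstract subsystem is finite and deterministic. It reads only its own initial state and input, and it communicates once per step along the edges of $G$.

\begin{remark}\label{rem:asf}
A model of precision $\varepsilon$ yields an $\varepsilon$-approximate alternating simulation function, as in \cite[Definition 3]{LNZ}, in both directions. Let $\tilde V(x,\hat x)\in[0,\infty]$ be the supremum of the output mismatch over all $i$, $k$, and $\nu$, for runs that start in $x$ and $\hat x$. Then $\tilde V$ bounds the present mismatch, and $\tilde V(x,(\iota_i(x_i))_i)\le\varepsilon$. Moreover, $\tilde V$ does not increase when $\Sigma$ applies $u$ and $\hat\Sigma$ applies $(J_i(u_i))_i$. Since $J_i\circ J_i=J_i$, every input of either network is matched in this way.
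\hfill$\diamond$
\end{remark}

\begin{definition}\label{def:stab}
The network $\Sigma$ is \emph{incrementally stable} if for every $\varepsilon>0$ there are numbers $\delta_i(\varepsilon)>0$, $i\in\N$, such that any two runs with
\begin{align*}
|x_i(0)-x_i'(0)|\le\delta_i(\varepsilon),\qquad|\nu_i(k)-\nu_i'(k)|\le\delta_i(\varepsilon)\qquad\text{for all } i,k
\end{align*}
satisfy $\Vert h(x(k))-h(x'(k))\Vert\le\varepsilon$ for all $k$.
\end{definition}

The runs need not approach each other, and $\delta_i(\varepsilon)$ may tend to zero as $i\to\infty$. If all $U_i$ are finite, it suffices to consider $\nu=\nu'$.

\section{Compositional Construction of Symbolic Models}\label{sec:con}
In this section, we show that finite machines on a bottleneck-free graph can evaluate a time-varying recursion in real time. Later, the recursion will be the network dynamics followed by quantizers whose errors are summable over $s\in\Z$.

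Let $G$ be a bottleneck-free graph with vertex set $I$ and a fixed root $o$, and put $\bar\n_l=\n_l\cup\{l\}$. For each $l\in I$, suppose that we are given nonempty finite sets $\Xi_l\subseteq X_l$ and $\Omega_l$, and maps
\begin{align*}
F_{l,s}:\Big(\prod\nolimits_{j\in\bar\n_l}X_j\Big)\times\Omega_l\to X_l,\qquad s\in\Z,
\end{align*}
each with finite range. For initial values $\xi_l\in\Xi_l$, inputs $\omega_l(k)\in\Omega_l$, and a shift $q\in\Z$, define
\begin{align}\label{eq:z}
z^q_l(0)=\xi_l,\qquad z^q_l(k)=F_{l,k-q}\big((z^q_j(k-1))_{j\in\bar\n_l},\omega_l(k-1)\big),\quad k\ge1.
\end{align}

\begin{theorem}\label{thm:pipe}
There exist finite sets $\hat X_l$ and maps $\iota^0_l:\Xi_l\to\hat X_l$, $\hat f_l$, and $\zeta_l:\hat X_l\to\Xi_l\cup\operatorname{range}F_{l,d(o,l)}$ such that, for all $\xi$ and $\omega$, the run
\begin{align*}
\hat x_l(0)=\iota_l^0(\xi_l),\qquad\hat x_l(k+1)=\hat f_l\big(\hat x_l(k),\omega_l(k),(\hat x_j(k))_{j\in\n_l}\big)
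\end{align*}
satisfies $\zeta_l(\hat x_l(k))=z_l^{\,k-d(o,l)}(k)$ for all $l\in I$ and $k\in\N_0$.
\end{theorem}

The difficulty is that signals in \eqref{eq:z} travel as fast as the messages of the machines, so a detour may arrive too late. We first study detours, then decide where each value is computed, and finally build the machines.

\subsection{Detours}
\begin{lemma}\label{lem:K}
Every finite $K\subset I$ lies in a finite set $K'$ such that $G-K'$ is strongly connected.
\end{lemma}
\begin{proof}
Call $A\subseteq I\setminus K$ closed if no edge of $G-K$ leaves it. Every edge of $G$ that leaves a closed set ends in $K$, so there are finitely many such edges. Hence closed sets are finite or cofinite.

The set $O(v)$ of vertices reachable from $v$ in $G-K$ is closed, and so is $P=\{v\notin K: O(v)\text{ is finite}\}$. By K\"onig's lemma, $G$ contains an infinite path $v_0\to v_1\to\cdots$ with distinct vertices. A tail of this path avoids $K$, and therefore also avoids $P$. Thus $P$ is finite, and $O(v)$ is cofinite for all but finitely many $v$.

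The reversed graph is also bottleneck-free. Hence all but finitely many vertices are reachable in $G-K$ from a cofinite set. Since two cofinite sets intersect, $G-K$ has a cofinite SCC. Let $K'$ be its complement in $I$.
\end{proof}

By Lemma~\ref{lem:K}, we can choose finite sets $\varnothing=K_0\subsetneq K_1\subsetneq\cdots$ with union $I$ such that $G-K_n$ is strongly connected and $K_{n+1}$ contains all in- and out-neighbors of $K_n$. Let $d_n$ denote the distance in $G-K_n$. There are integers $0=c_0\le c_1\le\cdots$ such that
\begin{align}\label{eq:detour}
d_n(l,v)\le d(l,v)+c_n\qquad\text{for all } l,v\notin K_n.
\end{align}
Indeed, if a shortest path meets $K_n$, take the vertex just before its first visit and the vertex just after its last visit, and join them in $G-K_n$ instead. Both vertices lie in the finite set $K_{n+1}$, so the added length is bounded.

\subsection{Scheduling}
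An \emph{event} is an element of $I\times\Z$. The event $g=(l,s)$ stands for the value $z_l^q(q+s)$, and the event $p=(v,t)$ stands for machine $v$ at time $q+t$. The \emph{parents} of $g$ are the events $(j,s-1)$ with $j\in\bar\n_l$. Define
\begin{align*}
D(l)=d(o,l)+d(l,o),\qquad\Lambda(g)=d(o,l)-s,\qquad\Delta(g,p)=t-s-d(l,v).
\end{align*}
The triangle inequality gives, for every parent $g'$ of $g$,
\begin{gather}
\Lambda(g')\ge\Lambda(g),\qquad\Delta(g',p)\ge\Delta(g,p),\label{eq:par}\\
\Delta(g,p)\ge\Lambda(g)-\Lambda(p)-D(l),\label{eq:tri1}\\
\Delta(g,p)\ge0\ \Longrightarrow\ \Lambda(g)\ge\Lambda(p)+D(l)-D(v).\label{eq:tri2}
\end{gather}
Here \eqref{eq:tri1} uses $d(l,v)\le d(l,o)+d(o,v)$, and \eqref{eq:tri2} uses $d(l,o)\le d(l,v)+d(v,o)$.

Put $D_n=\max_{l\in K_n}D(l)$ and $\beta_0=0$, and let
\begin{align*}
\beta_{n+1}=\beta_n+D_{n+2}+c_n,\qquad H_n=\beta_n+D_n+c_n,\qquad R_n=H_{n+1}+D_{n+2}.
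\end{align*}
The sets $\E(T)=\{g=(l,s):0\le\Lambda(g)\le T,\ D(l)\le T\}$ are finite. Starting from $T_{-1}=0$, choose $T_n\ge\max\{R_n,T_{n-1}\}$ so large that $\E_n:=\E(T_n)$ contains all parents of the events in $\E(\max\{R_n,T_{n-1}\})$. This is possible by \eqref{eq:par}. Note that $T_{n-1}\ge H_n\ge D_n+c_n$ for $n\ge1$.

We write $g\prec_np$ if $v\notin K_n$ and
\begin{align*}
\big(l\notin K_n\ \text{ and }\ d_n(l,v)\le t-s\big)\qquad\text{or}\qquad\Delta(g,p)\ge c_n.
\end{align*}
If $l\notin K_n$, the second alternative implies the first by \eqref{eq:detour}. Moreover, $g\prec_np$ implies $\Delta(g,p)\ge0$, and it implies $g\prec_{n'}p$ for all $n'\le n$.

\begin{definition}
A triple $(g,p,n)$ is \emph{admissible} if $g\in\E_n$, $g\prec_np$, and at least one of the following holds:
\begin{enumerate}[leftmargin=2.5em]
\item[\textup{(A)}] $\Lambda(p)=0$;
\item[\textup{(B)}] $v\in K_{n+1}$, $0\le\Lambda(p)\le\beta_n$, and $\Lambda(g)\ge H_n$.
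\end{enumerate}
\end{definition}

The next lemma says that an admissible value can either be computed on the spot from admissible values, or be fetched from a machine outside $K_{n+1}$.

\begin{lemma}\label{lem:sched}
Let $(g,p,n)$ be admissible, with $g=(l,s)$ and $p=(v,t)$.
\begin{enumerate}[leftmargin=2.5em]
\item[\textup{(i)}] If a parent $g'$ of $g$ lies in $\E_n$, then $(g',p,n)$ is admissible, or $n\ge1$ and $(g',p,n-1)$ is admissible.
\item[\textup{(ii)}] If some parent of $g$ is not in $\E_n$, then there is $v'\notin K_{n+1}$ such that $(g,p',n+1)$ is admissible for $p'=(v',t-d_n(v',v))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $g'=(j,s-1)$. If $g'\prec_np$, then $(g',p,n)$ is admissible by \eqref{eq:par}. Otherwise $\Delta(g,p)\le\Delta(g',p)<c_n$. Since $g\prec_np$, we get $l\notin K_n$ and $d_n(l,v)\le t-s$. Since $g'\not\prec_np$, we must have $j\in K_n$, and in particular $n\ge1$. Now \eqref{eq:tri1} gives
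\begin{align*}
\Lambda(g)\le\Lambda(g')<\Lambda(p)+D_n+c_n.
\end{align*}
This excludes (B). Hence $\Lambda(p)=0$, and $g'\in\E_{n-1}$. The out-neighbor $l$ of $j$ is not in $K_n$, so $j\notin K_{n-1}$. Therefore $d_{n-1}(j,v)\le1+d_n(l,v)\le t-(s-1)$, and $g'\prec_{n-1}p$.

(ii) We have $g\in\E_{n+1}$. Also $g\notin\E(R_n)$, that is,
\begin{align}\label{eq:far}
\max\{\Lambda(g),D(l)\}>R_n.
\end{align}
If $l\notin K_{n+1}$, let $\pi$ be a shortest path from $l$ to $v$ in $G-K_n$. Its length is at most $t-s$. If $\pi$ avoids $K_{n+1}$, then $v\notin K_{n+1}$, so (A) holds and we can take $v'=v$.

In the remaining cases we choose $v'\in K_{n+2}\setminus K_{n+1}$. If $l\in K_{n+1}$, any such vertex will do. Otherwise, let $v'$ be the vertex of $\pi$ just before its first visit to $K_{n+1}$. We have $\Lambda(p')-\Lambda(p)=d(o,v')+d_n(v',v)-d(o,v)$. Hence the triangle inequality and \eqref{eq:detour} give
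\begin{align*}
0\le\Lambda(p)\le\Lambda(p')\le\Lambda(p)+D(v')+c_n\le\beta_{n+1}.
\end{align*}
To obtain admissibility with (B), it remains to show that $g\prec_{n+1}p'$ and $\Lambda(g)\ge H_{n+1}$.

If $l\in K_{n+1}$, then $D(l)\le R_n$, so \eqref{eq:far} gives $\Lambda(g)\ge H_{n+1}$. By \eqref{eq:tri1}, we get $\Delta(g,p')\ge H_{n+1}-\beta_{n+1}-D_{n+1}=c_{n+1}$.

If $l\notin K_{n+1}$, the part of $\pi$ up to $v'$ avoids $K_{n+1}$ and has length at most $t-d_n(v',v)-s$. Thus $g\prec_{n+1}p'$. By \eqref{eq:tri2}, we get $\Lambda(g)\ge D(l)-D_{n+2}$. Together with \eqref{eq:far}, this gives $\Lambda(g)\ge R_n-D_{n+2}=H_{n+1}$.
\end{proof}

\subsection{Construction of the local machines}
\begin{proof}[Proof of Theorem~\ref{thm:pipe}]
Let $n(v)$ be the largest $n$ with $v\notin K_n$, and let $m(l)$ be the least $n\ge0$ with $D(l)\le T_n$. Since $D_{n+1}\le T_n$ for all $n$, we have $m(l)\le n(l)$, that is, $l\notin K_{m(l)}$. The state of machine $v$ consists of the following registers, each of which may be blank:
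\begin{itemize}[leftmargin=*]
\item a \emph{work register} $[g,t]$ for each $g=(l,s)\in\E_{n(v)}$ and each $t$ with $0\le\Lambda(v,t)\le\beta_{n(v)+1}$, with values in $\Xi_l\cup\operatorname{range}F_{l,s}$;
\item a \emph{data register} $\langle l,r\rangle$ for each $l$ with $m(l)\le n(v)$ and each $r$ with $d_{m(l)}(l,v)\le r\le r_v$, with values in the disjoint union of $\Xi_l$ and $\Omega_l$.
\end{itemize}
Here $r_v$ is the largest of the numbers $t-s$ and $d_{m(l)}(l,v)$ that occur in this list. There are finitely many registers, so $\hat X_v$ is finite.

\emph{Data registers.} Let $b_l(k)$ be blank for $k<0$, equal to $\xi_l$ for $k=0$, and equal to $\omega_l(k-1)$ for $k\ge1$. We arrange that $\langle l,r\rangle$ holds $b_l(k-r)$ at time $k$. Machine $v$ writes $\langle v,0\rangle$ directly, and its other data registers are initially blank. If $r>d_{m(l)}(l,v)$, it copies the previous content of its own register $\langle l,r-1\rangle$. If $r=d_{m(l)}(l,v)\ge1$, it copies $\langle l,r-1\rangle$ from its predecessor on a fixed shortest path from $l$ in $G-K_{m(l)}$. The predecessor is outside $K_{m(l)}$, so it has this register.

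\emph{Work registers.} At time $k$, machine $v$ first sets its data registers. It then fills the registers $[g,t]$, $g=(l,s)$, in increasing order of $s$, by the first rule that applies. A register that does not exist counts as blank.
\begin{enumerate}[leftmargin=3em]
\item[(R1)] If $k\ge1$ and some in-neighbor had a nonblank register $[g,t-1]$ at time $k-1$, copy it from the first such neighbor.
\item[(R2)] If $\langle l,t-s\rangle$ holds an initial value, copy it.
\item[(R3)] If $\langle l,t-s\rangle$ holds an input and $[g',t]$ is nonblank for every parent $g'$ of $g$, apply $F_{l,s}$ to these contents.
\item[(R4)] Otherwise, make the register blank.
\end{enumerate}
These rules define $\iota_v^0$ and $\hat f_v$. By induction on $k$ and then on $s$, a register $[g,t]$ that is nonblank at time $k$ holds $z_l^q(q+s)$, where $q=k-t$.

\emph{The required registers are filled.} Fix $q\in\Z$. Say that $g$ is \emph{known at} $p=(v,t)$ if register $[g,t]$ of machine $v$ is nonblank at time $q+t$. We claim that $g=(l,s)$ is known at $p$ whenever $(g,p,n)$ is admissible and $q+s\ge0$. In this situation $t\ge s$, and the register exists. We use induction on $q+s$.

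Suppose first that all parents of $g$ lie in $\E_n$. Since $m(l)\le n$, we have $g\prec_{m(l)}p$, and hence $d_{m(l)}(l,v)\le t-s$. So machine $v$ has the register $\langle l,t-s\rangle$, which holds $b_l(q+s)$ at time $q+t$. If $q+s=0$, the condition of (R2) holds. If $q+s\ge1$, all parents of $g$ are known at $p$ by Lemma~\ref{lem:sched}(i) and the induction hypothesis, so the condition of (R3) holds.

Otherwise, take $p'=(v',t')$ from Lemma~\ref{lem:sched}(ii). All parents of $g$ lie in $\E_{n+1}$, so $g$ is known at $p'$ by the case just treated. Let $v'=v_0,\dots,v_a=v$ be a shortest path in $G-K_n$, so that $t'+a=t$. By \eqref{eq:par}, the numbers $\Lambda(v_j,t'+j)$ lie between $\Lambda(p)\ge0$ and $\Lambda(p')\le\beta_{n+1}$. Hence machine $v_j$ has the register $[g,t'+j]$, and (R1) carries the value to $p$. This proves the claim.

Finally, let $g_v=(v,d(o,v))$. The triple $(g_v,g_v,n(v))$ is admissible with (A). By the claim with $q=k-d(o,v)$, register $[g_v,d(o,v)]$ of machine $v$ holds $z_v^{q}(k)$ at every time $k\ge0$. Let $\zeta_v$ return the content of this register, or a fixed element of $\Xi_v$ if it is blank.
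\end{proof}

\section{Compositionality Results}
In this section, we apply Theorem~\ref{thm:pipe} and then examine the assumptions. We fix the weights $\epsilon_s=1/(4+4s^2)$, which satisfy $\sum_{s\in\Z}\epsilon_s\le1$.

\subsection{A necessary and sufficient condition}
Our main result is the following.

\begin{theorem}\label{thm:main}
A network on a bottleneck-free graph has compositional symbolic models of every precision $\varepsilon>0$ if and only if it is incrementally stable. The ``only if'' part holds on every graph.
\end{theorem}
\begin{proof}
Let $\Sigma$ be incrementally stable. Choose quantizers $Q_i$ on $X_i$ and $J_i$ on $U_i$ of mesh $\delta_i(\varepsilon/2)$, and quantizers $Q_{i,s}$ on $X_i$ of mesh $\delta_i(\epsilon_s\varepsilon/2)$. Apply Theorem~\ref{thm:pipe} with $\Xi_i=Q_i(X_i)$, $\Omega_i=J_i(U_i)$, and
\begin{align*}
F_{i,s}(z,u_i)=Q_{i,s}\big(f_i(z_i,u_i,w_i(z))\big).
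\end{align*}
Set $\iota_i=\iota_i^0\circ Q_i$ and $\hat h_i=h_{ii}\circ\zeta_i$.

Fix $x(0)$, $\nu$, $q$, and $k$, and let $\xi_i=Q_i(x_i(0))$ and $\omega_i=J_i\circ\nu_i$. For $0\le r\le k$, let $y^r$ be the output at time $k$ of the exact run that starts in $z^q(r)$ at time $r$ and is driven by $\omega$. Then $y^k=h(z^q(k))$ and $\Vert y^0-h(x(k))\Vert\le\varepsilon/2$. At time $r\ge1$, the runs defining $y^{r-1}$ and $y^r$ differ only by an application of the quantizers $Q_{i,r-q}$. Hence $\Vert y^r-y^{r-1}\Vert\le\epsilon_{r-q}\varepsilon/2$. Summing over $r$ gives $\Vert h(z^q(k))-h(x(k))\Vert\le\varepsilon$. Taking $q=k-d(o,i)$ for each $i$ shows that the model has precision $\varepsilon$.

Conversely, consider a model of precision $\varepsilon/4$. Call the closures of the nonempty fibers of $\iota_i$ and $J_i$ \emph{cells}. They form finite covers of $X_i$ and $U_i$ by compact sets. Choose $\delta_i>0$ smaller than the distance between any two disjoint cells of the same cover.

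A \emph{pattern} is a choice of one fiber for each $x_i(0)$ and each $\nu_i(k)$. It determines an abstract run. Each $h_{ii}(x_i(k))$ depends continuously on finitely many initial states and input values. Therefore, a concrete run whose data lie in the cells of a pattern has outputs within $\varepsilon/4$ of those of that abstract run.

Now take two concrete runs whose data are $\delta_i$-close as in Definition~\ref{def:stab}. Corresponding cells of their two patterns intersect. Choosing a point in each intersection gives a third run, whose outputs are within $\varepsilon/4$ of those of both abstract runs. The outputs of the two given runs therefore differ by at most $\varepsilon$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} has no analogue for finite networks. An irrational rotation of the unit disk is incrementally stable, but it has no finite deterministic model of precision below one. Indeed, an abstract run is eventually periodic, whereas the orbit of a boundary point is dense in the circle along every arithmetic progression.
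\hfill$\diamond$
\end{remark}

\subsection{Small-gain theorem at the critical value}
We now give conditions that can be checked on the subsystems. They apply to graphs that need not be strongly connected.

\begin{assumption}\label{ass:V}
For each $i$, there are a function $V_i:X_i\times X_i\to\R_{\ge0}$ that vanishes on the diagonal, constants $\alpha_i>0$, $\kappa_i\in[0,1)$, $\rho_i\ge0$, and functions $\rho_{u_i},\hat\gamma_i\in\Kinf$ such that, for all arguments,
\begin{align*}
\alpha_i|h_i(x)-h_i(x')|&\le V_i(x,x')\le V_i(x,x'')+\hat\gamma_i(|x'-x''|),\\
V_i(f_i(x,u,w),f_i(x',u',w'))&\le\kappa_iV_i(x,x')+\rho_i|w-w'|+\rho_{u_i}(|u-u'|).
\end{align*}
\end{assumption}

As in \cite{LNZ}, the gain of an edge $j\to i$ is $\gamma_{ij}=(1-\kappa_i)^{-1}\rho_i\alpha_j^{-1}$.

\begin{theorem}\label{thm:sg}
Let Assumption~\ref{ass:V} hold, and let $\N$ be partitioned into blocks $I_m$. Suppose that each block either is a single vertex, or induces a bottleneck-free graph and has finite input sets $U_i$, $i\in I_m$. Suppose further that there are $\mu_m\in(0,1)$ and $\sigma_i>0$ with $\sup_i\sigma_i/\alpha_i<\infty$ such that, for all $i\in I_m$ and $j\in\n_i$,
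\begin{align}\label{eq:sg}
\gamma_{ij}\sigma_j\le\sigma_i\quad\text{if } j\in I_m,\qquad\gamma_{ij}\sigma_j\le\mu_m\sigma_i\quad\text{if } j\notin I_m.
\end{align}
Then $\Sigma$ has compositional symbolic models of every precision $\varepsilon>0$. At the single-vertex blocks, the abstract state is just a quantized state.
\end{theorem}
\begin{proof}
Let $\varpi_i=r\sigma_i$, with $r>0$ so small that $\varpi_i\le\alpha_i\varepsilon$ for all $i$. Each abstract subsystem will hold an estimate $\hat z_i(k)\in X_i$ and will output $h_{ii}(\hat z_i(k))$.

If $I_m=\{i\}$, choose quantizers $Q_i$ and $J_i$ with positive meshes $\eta_i^x$ and $\eta_i^u$ such that
\begin{align}\label{eq:mesh}
\hat\gamma_i(\eta_i^x)+\rho_{u_i}(\eta_i^u)\le(1-\kappa_i)(1-\mu_m)\varpi_i.
\end{align}
The abstract state is $\hat z_i$ itself, with $\hat z_i(0)=Q_i(x_i(0))$ and
\begin{align*}
\hat z_i(k+1)=Q_i\big(f_i(\hat z_i(k),J_i(\nu_i(k)),w_i(\hat z(k)))\big).
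\end{align*}

If $I_m$ is infinite and $i\in I_m$, let $J_i$ be the identity. Choose $Q_i$ of mesh $\hat\gamma_i^{-1}(\mu_m\varpi_i)$ and $Q_{i,s}$ of mesh $\hat\gamma_i^{-1}((1-\mu_m)\epsilon_s\varpi_i)$. Apply Theorem~\ref{thm:pipe} to the graph induced on $I_m$, with $\xi_i=Q_i(x_i(0))$ and
\begin{align*}
\omega_i(k)=\big(\nu_i(k),(\hat z_j(k))_{j\in\n_i\setminus I_m}\big).
\end{align*}
The map $F_{i,s}$ is $f_i$ followed by $Q_{i,s}$, where the states of the in-neighbors outside $I_m$ are read from $\omega_i$. Put $\hat z_i=\zeta_i(\hat x_i)$. Every estimate ranges over a finite set that is determined by the quantizers and the roots alone. Hence the sets $\Omega_i$ are finite and can be fixed in advance.

By Assumption~\ref{ass:V}, every quantizer $Q$ of mesh $\eta$ on $X_i$ satisfies
\begin{align}\notag
&V_i\big(f_i(x_i,u,w_i(x)),Q(f_i(z_i,u',w_i(z)))\big)\\
&\ \le\kappa_iV_i(x_i,z_i)+(1-\kappa_i)\max_{j\in\n_i}\gamma_{ij}V_j(x_j,z_j)+\rho_{u_i}(|u-u'|)+\hat\gamma_i(\eta).\label{eq:step}
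\end{align}
Let $\mu_m^q(k)=\mu_m+(1-\mu_m)\sum_{k'=1}^k\epsilon_{k'-q}$, which lies in $[\mu_m,1]$. We prove by induction on $k$ that
\begin{align}
V_i(x_i(k),\hat z_i(k))&\le\varpi_i&&\text{for all } i,\label{eq:ind1}\\
V_i(x_i(k),z^q_i(k))&\le\mu_m^q(k)\varpi_i&&\text{for all } q \text{ and all } i \text{ in infinite blocks } I_m.\label{eq:ind2}
\end{align}
Both hold at $k=0$ by the choice of $Q_i$. Assume that they hold at time $k$. At a single-vertex block, \eqref{eq:sg}, \eqref{eq:mesh}, and \eqref{eq:step} give \eqref{eq:ind1} at time $k+1$. In an infinite block, \eqref{eq:sg} bounds the maximum in \eqref{eq:step} by $\mu_m^q(k)\varpi_i$. Here we use \eqref{eq:ind2} for $j\in I_m$ and \eqref{eq:ind1} for $j\notin I_m$. Consequently,
\begin{align*}
V_i(x_i(k+1),z_i^q(k+1))\le\big(\mu_m^q(k)+(1-\mu_m)\epsilon_{k+1-q}\big)\varpi_i=\mu_m^q(k+1)\varpi_i.
\end{align*}
Since $\hat z_i(k+1)=z_i^q(k+1)$ for some $q$, this also gives \eqref{eq:ind1}. Finally, \eqref{eq:ind1} bounds the output error at vertex $i$ by $\varpi_i/\alpha_i\le\varepsilon$.
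\end{proof}

For an SCC with vertex set $S_m$, let $\Gamma_m(s)=(\max_{j\in\n_i\cap S_m}\gamma_{ij}s_j)_{i\in S_m}$ be its gain operator. Let $P_m(n)=\Vert\Gamma_m^n(\mathbf 1)\Vert$, which is the supremum of the products of the gains along walks with $n$ edges in $S_m$. The spectral radius is $r(\Gamma_m)=\lim_nP_m(n)^{1/n}$.

\begin{corollary}\label{cor:scc}
Let Assumption~\ref{ass:V} hold with $\inf_i\alpha_i>0$ and $\bar\gamma:=\sup_{i,j}\gamma_{ij}<\infty$. Suppose that $G$ has finitely many SCCs, each of which satisfies one of the following:
\begin{enumerate}[leftmargin=2.5em]
\item[\textup{(a)}] $r(\Gamma_m)<1$;
\item[\textup{(b)}] $\sup_nP_m(n)<\infty$, the SCC is bottleneck-free, and its input sets are finite.
\end{enumerate}
Then $\Sigma$ has compositional symbolic models of every precision $\varepsilon>0$.
\end{corollary}
\begin{proof}
In case (a), choose $\lambda_m\in[1/2,1)$ larger than $r(\Gamma_m)$. In case (b), let $\lambda_m=1$. For $i\in S_m$, put $\tilde\sigma_i=\sup_{n\ge0}\lambda_m^{-n}(\Gamma_m^n(\mathbf 1))_i$. Then $1\le\tilde\sigma_i\le C$ for some constant $C$, and $\gamma_{ij}\tilde\sigma_j\le\lambda_m\tilde\sigma_i$ for all edges inside $S_m$.

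Number the SCCs so that edges between them lead to higher indices. Let $M=\max\{1,2C\bar\gamma\}$, and put $\sigma_i=M^m\tilde\sigma_i$ for $i\in S_m$. Then $\gamma_{ij}\sigma_j\le\sigma_i/2$ for all edges between different SCCs. Split each SCC of type (a) into single-vertex blocks with constant $\lambda_m$, and keep each SCC of type (b) as one block with constant $1/2$. Theorem~\ref{thm:sg} now applies.
\end{proof}

\begin{remark}\label{rem:compare}
The setting of \cite[Theorem 13]{LNZ} is the case in which all SCCs are of type \textup{(a)}. That theorem provides parameters satisfying
\begin{align}\label{eq:old}
\alpha_j^{-1}\varpi_j+\phi_{ij}\le\vartheta_i\ \ (j\in\n_i),\qquad\rho_i\vartheta_i+\hat\gamma_i(\eta_i^x)+\rho_{u_i}(\eta_i^u)\le(1-\kappa_i)\varpi_i.
\end{align}
At single-vertex blocks, our parameters satisfy \eqref{eq:old} with $\phi_{ij}=0$ and $\vartheta_i=\max_{j\in\n_i}\varpi_j/\alpha_j$, so that result is recovered. For $\eta_i^x>0$, however, \eqref{eq:old} forces $\gamma_{ij}\varpi_j<\varpi_i$. If the gains around some cycle have product one, it therefore has no solution, however the positive meshes are chosen.

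If an SCC of type \textup{(b)} has infinite input sets, one can restrict them to arbitrary finite subsets. Remark~\ref{rem:asf} then still gives an alternating simulation function from $\hat\Sigma$ to $\Sigma$, which is the direction established for networks in \cite[Theorem 6]{LNZ}.
\hfill$\diamond$
\end{remark}

\begin{remark}\label{rem:gain}
The critical value one cannot be increased. On any bottleneck-free graph, let $X_i=[0,1]$ and $x_i^+=\min\{1,\frac12x_i+\frac\gamma2\max_{j\in\n_i}x_j\}$ with $\gamma>1$, and take the states as outputs. All gains equal $\gamma$, and zero is an equilibrium. If all initial states are positive, their minimum over a cycle grows geometrically until it reaches one. The network is not incrementally stable, so by Theorem~\ref{thm:main} it has no models of small precision.
\hfill$\diamond$
\end{remark}

\subsection{Graphs with a bottleneck}
In the examples below, every output map $h_{ij}$ is the identity. We write $E_n=2^{-n}\Z\cap[0,1]$, and $|\cdot|_1$ denotes the $\ell^1$-norm.

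\begin{lemma}\label{lem:count}
Let $1\le N<\card(E_n)$ and $C,R>0$. If $T$ is large enough, every map from $E_n^T$ to a set with at most $N^{T+C}$ elements takes the same value at two words $\theta,\theta'$ with $|\theta-\theta'|_1\ge R$.
\end{lemma}
\begin{proof}
Words at distance less than $R$ differ in fewer than $2^nR$ positions. The number of words that are this close to a given word is therefore bounded by a polynomial in $T$. Some fiber of the map has at least $N^{-C}(\card(E_n)/N)^T$ elements, which is larger for large $T$.
\end{proof}

\begin{theorem}\label{thm:bottle}
Let $G$ be a strongly connected graph on $\N$. Every incrementally stable network on $G$ has compositional symbolic models of every precision if and only if $G$ is bottleneck-free.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:main}. For the other, let $(A,B)$ be a bottleneck and fix a root $o$. For $v\ne o$, let $\pi(v)$ be the predecessor of $v$ on a shortest path from $o$, and let $\pi'(v)$ be its successor on a shortest path to $o$. Subsystem $v$ has the state $(a_v,b_v,c_v)\in[0,1]^3$ and the input $(u_v,u'_v)\in E_v^2$, both with the maximum norm. Its dynamics are
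\begin{align*}
a_v^+=\max\big\{u_v,\max_{\pi'(j)=v}a_j\big\},\qquad b_v^+=b_{\pi(v)},\qquad c_v^+=\min\{1,c_v+|b_v-u_v'|\},
\end{align*}
except that $b_o^+=a_o$.

To prove stability, let $\delta_v=2^{-v}\varepsilon/3$ with $\varepsilon\le1$. Inputs that are $\delta_v$-close then coincide. Between two runs, $a_v(k)$ differs by at most the largest $\delta_j$ with $(\pi')^k(j)=v$. Hence the differences in $a_o(k)$ sum over $k$ to at most $\varepsilon/3$. The signal $b_v$ lists the initial values of $b$ along a path and then the values of $a_o$, so its differences sum to at most $2\varepsilon/3$. Thus $c_v(k)$ differs by at most $\varepsilon$, and the network is incrementally stable.

Suppose that there is a model of precision less than $1/2$. Let $A_0$ be the finite set of vertices in $A$ with an out-neighbor in $B$, and let $N=\prod_{j\in A_0}\card(\hat X_j)$. Choose $i\in A$ with $\card(E_i)>N$, and put $C=2+d(i,o)+\max_{j\in A_0}d(o,j)$. Start from the zero state, apply a word $\theta\in E_i^T$ as $u_i(0),\dots,u_i(T-1)$, and set all other inputs to zero. Then $b_v$ vanishes before time $t_v=2+d(i,o)+d(o,v)$, and $b_v(t_v+k)=\theta_k$ for $0\le k<T$.

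Call the abstract states in $A_0$ at times $0,\dots,T+C$ the \emph{record} of $\theta$. By Lemma~\ref{lem:count}, for large $T$ there are words $\theta,\theta'$ with the same record and $|\theta-\theta'|_1\ge1$. Choose $v\in B$ with $v>i$ and $t_v>T+C$. In both runs, additionally apply $u_v'(t_v+k)=\theta_k$ for $0\le k<T$. This does not change the records. At time $t_v+T$, we have $c_v=0$ in the first run and $c_v=1$ in the second.

However, $\hat x_v(t_v+T)$ is determined by the initial states and inputs in $B$, together with the states $\hat x_j(k)$ for $j\in A_0$ and $k\le t_v+T-d(j,v)$. Since $d(j,v)\ge d(o,v)-d(o,j)$, these states belong to the record. So $\hat x_v(t_v+T)$ is the same in both runs, which contradicts the precision.
\end{proof}

The same obstruction occurs for networks with unit gains.

\begin{proposition}\label{prop:line}
There is a network on the line $\Z$, with finite input sets, that satisfies Assumption~\ref{ass:V} with $\alpha_i=\rho_i=1$ and $\kappa_i=0$ but has no compositional symbolic model of precision less than $1/2$.
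\end{proposition}
\begin{proof}
Subsystem $i$ has two registers $a_i,b_i\in[0,1]^2$, and the norm of its state is $\max\{|a_i|_1,|b_i|_1\}$. Under a default input, $a_i^+=a_{i-1}$ and $b_i^+=b_{i+1}$. For $i\neq0$, there are further inputs $e\in E_{|i|}$. If $i<0$, the input $e$ replaces the first equation by $a_i^+=\Phi_e(b_{i+1})$. If $i>0$, it replaces the second equation by $b_i^+=\Psi_e(a_{i-1})$. Here
\begin{align*}
\Phi_e(y_1,y_2)=(y_1,e),\qquad\Psi_e(y_1,y_2)=(\min\{1,y_1+|y_2-e|\},0).
\end{align*}
Both maps are $1$-Lipschitz in $|\cdot|_1$. As the input sets are finite, Assumption~\ref{ass:V} holds with $V_i(x,x')=|x-x'|$ and the stated constants.

Given a model, let $N=\card(\hat X_0)\card(\hat X_1)$, and choose $n\ge1$ with $\card(E_n)>N$. For $\theta,\theta'\in E_n^T$, define the run $(\theta,\theta')$ from the zero state as follows. For $0\le k<T$, vertex $-n$ applies $\theta_k$ at time $k$, and vertex $n$ applies $\theta_k'$ at time $k+2n$. At all other times these two vertices apply $e=0$. The remaining vertices use the default input.

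The contents of the $4n$ registers $a_{-n},\dots,a_{n-1},b_n,\dots,b_{-n+1}$ then move around a ring. The content that receives $\theta_k$ is next compared with $\theta_k'$, which adds $|\theta_k-\theta_k'|$ to its first coordinate, up to saturation. If $\theta=\theta'$, all first coordinates in the ring vanish at time $T+2n$. If $|\theta-\theta'|_1\ge4n$, one of them equals one.

Record $\hat x_0$ and $\hat x_1$ at times $0,\dots,T+2n$ in the run $(\theta,\theta)$. By Lemma~\ref{lem:count}, for large $T$ there are words $\theta,\theta'$ with the same record and $|\theta-\theta'|_1\ge4n$. By induction on time up to $T+2n$, the abstract run $(\theta,\theta')$ agrees with $(\theta,\theta)$ at the vertices $i\le0$ and with $(\theta',\theta')$ at the vertices $i\ge1$. Hence some abstract state corresponds to two concrete states at distance at least one.
\end{proof}

\subsection{Size of the local models}
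Let $G$ be the half-line, and let each $X_i$ be the closed unit ball of the quaternions, with the Euclidean norm. Fix unit quaternions $\mathsf a,\mathsf b$ that generate a free group. They can be obtained by lifting two independent rotations of $\R^3$, which exist by \cite[Theorem 2.1]{Wagon}. Consider the network
\begin{align}\label{eq:quat}
x_i^+=\tfrac12u_i(x_i+x_{j_i}),\qquad(u_i,j_i)\in\{\mathsf a,\mathsf b\}\times\n_i.
\end{align}
It satisfies Assumption~\ref{ass:V} with $V_i(x,x')=|x-x'|$, $\alpha_i=1$, and $\kappa_i=\rho_i=1/2$. All its gains equal one.

\begin{proposition}\label{prop:size}
For every $\varepsilon\in(0,1/2)$, the network \eqref{eq:quat} has a compositional symbolic model of precision $\varepsilon$ with $\log_2\card(\hat X_i)=O(i^3\log(i/\varepsilon))$. Every model of this precision satisfies $\log_2\card(\hat X_{2L})\ge L$ for all $L\in\N$.
\end{proposition}
\begin{proof}
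Apply Theorem~\ref{thm:sg} with one block, $\sigma_i=1$, $\mu_1=1/2$, and $\varpi_i=\varepsilon$. In Section~\ref{sec:con}, take $o=1$ and $K_n=\{1,\dots,2^n\}$ for $n\ge1$. We can take $c_n=0$ and $T_n=\max\{R_n,T_{n-1}\}+2$, so $\beta_n$ and $T_n$ are $O(2^n)$. Machine $i$ then has $O(i^3)$ registers and uses only values of $s$ with $|s|=O(i)$. The corresponding meshes are at least a constant times $\varepsilon/i^2$. Each register thus needs $O(\log(i/\varepsilon))$ bits.

For the lower bound, suppose that $\card(\hat X_{2L})<2^L$. Start from $x_i=1$ for all $i$. For $l\le L$, let the vertices $2l-1$ and $2l$ always select each other and apply the same letter $\mathsf a$ or $\mathsf b$. Their common state is the product of the letters applied so far. Keep the inputs of all other vertices constant.

Divide time into epochs of length $M$. In each epoch there are $2^{LM}$ choices of letters. The vertices $i>2L$ see these choices only through $\hat x_{2L}$. From a given abstract state of the whole network, at most $\card(\hat X_{2L})^M\prod_{i\le2L}\card(\hat X_i)$ abstract states can therefore be reached at the end of the epoch. Fix $M$ so large that this number is less than $2^{LM}$. We can then select, successively for each epoch $e\in\N$, two different choices that lead to the same abstract state. Whichever of the two is used in each epoch, the abstract states at the ends of the epochs are the same.

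For some pair $(2l-1,2l)$, the two choices differ in infinitely many epochs. Let $g_e$ and $g_e'$ be the products of its letters in epoch $e$ under the two choices. Put $\Pi_0=1$, $\Pi_e=g_e\Pi_{e-1}$, and $c_e=\Pi_e^{-1}g_e'\Pi_{e-1}$. If the second choice is used exactly in the epochs $e_1<\dots<e_m$, the state of the pair after epoch $e_m$ is $\Pi_{e_m}c_{e_m}\cdots c_{e_1}$ instead of $\Pi_{e_m}$.

The numbers $|c_e-1|=|g_e'-g_e|$ take finitely many values, and by freeness they are positive infinitely often. So a subsequence of $(c_e)$ converges to a unit quaternion $c\ne1$. Choose $m$ with $|c^m-1|>1$, and take $e_1<\dots<e_m$ far along this subsequence. We obtain two concrete states at distance greater than one with the same abstract state, a contradiction.
\end{proof}

\section{Case Study}
We revisit the road traffic network of \cite[Section 5]{LNZ}, and add a saturation to keep the densities in a compact interval $[0,\bar x]$. The density in cell $i$ obeys
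\begin{align*}
x_i^+=\sat\Big((1-p-e)x_i+\frac{(1-e)p}{\card(\n_i)}\sum_{j\in\n_i}x_j+bu_i\Big),\qquad u_i\in\{0,1\},
\end{align*}
where $\sat$ is the projection onto $[0,\bar x]$. Here $p\in(0,1)$ is the fraction of vehicles that move on in one step, $e\in[0,1-p]$ is the fraction that leave through an exit, and $b$ is the inflow on a green light. The outputs are the densities. Assumption~\ref{ass:V} holds with $V_i(x,x')=|x-x'|$, $\alpha_i=1$, $\kappa_i=1-p-e$, and $\rho_i=(1-e)p$. Hence
\begin{align*}
\gamma_{ij}=\frac{(1-e)p}{p+e}.
\end{align*}

The graph consists of four SCCs joined by one-way links. Each SCC is a copy of $\N$ with the edges
\begin{align*}
2l-1\leftrightarrow2l,\qquad2l+1\to2l-1,\qquad2l\to2l+2,\qquad l\in\N.
\end{align*}
Every tail $\{i:i\ge2l-1\}$ induces a strongly connected graph. For a partition into infinite sets $A$ and $B$, every tail meets both sets and so contains an edge from $A$ to $B$. Thus each SCC is bottleneck-free.

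For $e>0$, the gains are less than one, which is the situation treated in \cite{LNZ}. If the exits are closed, that is, if $e=0$, then all gains equal one. By Remark~\ref{rem:compare}, the design inequalities \eqref{eq:old} then have no solution with positive meshes. On the other hand, $P_m(n)=1$ for all $n$, and the input sets are finite. Corollary~\ref{cor:scc} therefore provides compositional symbolic models of every precision.

\section{Conclusion}
We showed that, on bottleneck-free graphs, incremental stability is necessary and sufficient for a network of continuous subsystems with compact state and input sets to have compositional symbolic models of every precision. No other infinite strongly connected graph has this property. For bottleneck-free components with finite input sets, the construction extends the small-gain theorem for symbolic models to gain operators with bounded powers. At this critical value, the number of local states may have to grow exponentially with the distance from a root. On such components, a strict small-gain margin is thus not needed for existence, although it can make a large difference to the size of the models.

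\end{document}
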